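# Lambertian shape from shading: resonance and the iteration count of the primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Chambolle–Pock iterations are needed to solve the vertically lit shape from shading problem on the unit square, with zero boundary values, mesh size $h$ and step sizes proportional to $h$. The error is the mean of the squared $L^2$ errors of the first $n$ iterates; the iterates themselves are not averaged. Suppose that the slope is continuous and vanishes only on a set of zero length. Then the error tends to zero whenever $nh\to\infty$, for all suitably bounded initial data, if and only if the surface is not a function of $\sin\pi x_1\sin\pi x_2$. For these exceptional surfaces a standing wave can survive, and if they are of class $C^{1,1}$ the exact worst-case condition is $nh^2\to\infty$. For the other surfaces, $O(1/h)$ iterations also suffice for the last iterate, provided the dual problem has a square-integrable solution.

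**Mathematics Subject Classification.** 65K10, 49L25, 35L05, 93B07.

**Keywords and phrases.** Shape from shading, eikonal equation, primal-dual algorithm, wave equation, observability.

## 1. Introduction

A Lambertian surface lit and viewed from above has brightness $\mathrm I=(1+|\nabla u|^2)^{-1/2}$, where $u$ is its height. Recovering it from an image on $\Omega=(0,1)^2$ leads to the eikonal equation
$$|\nabla u|=k:=\sqrt{\mathrm I^{-2}-1}\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$
Uniqueness may fail when $k$ vanishes, and one usually selects the maximal subsolution $U$ (see [2, 16]). Ennaji, Igbida and Nguyen [5] compute $U$ by maximizing $\int u$ under a finite difference version of $|\nabla u|\le k$, using the Chambolle–Pock (CP) algorithm [3].

We ask how the number of iterations depends on the mesh, and whether it depends on the shape being reconstructed.

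With steps of order $h$, and provided the discrete saddle points remain bounded, the general theory gives two estimates. The *average* of $n$ iterates has a duality gap of order $1/(nh)$ [3]. The iterates themselves, which are what [5] uses, have a residual of order $1/(h\sqrt n)$ (see [4, 9]); this becomes small only after $h^{-2}$ steps. Jacobs, Léger, Li and Osher [12] obtain mesh-independent bounds for related problems, for averaged iterates and with a Poisson solve at each step. Non-ergodic rates for modified algorithms are given in [7]. Local convergence and oscillations on a fixed finite-dimensional problem are studied in [15]. To our knowledge, it was not known whether the unmodified iterates live on the scale $h^{-1}$ or $h^{-2}$.

Both scales occur, and the level lines of $U$ decide between them. With steps $ah$ and $bh$, the iteration formally approaches
$$\partial_tu=a(1+\operatorname{div}\phi),\qquad \partial_t\phi=b\Big(\nabla u-k\frac{\phi}{|\phi|}\Big).$$
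This is a wave equation with dry friction on the flux. The friction damps changes in the direction of $\phi$, but does not feel changes in its length. A vibration can therefore persist if it has the same level lines as the surface. We call $U$ *resonant* if it shares its level lines with a Dirichlet eigenfunction.

For continuous $k$, under a Sard-type condition and for suitably bounded initial data, we prove the following about the mean squared error of the iterates.

- If $U$ is not resonant, any $n\gg h^{-1}$ suffices. For every $U$, any $n\gg h^{-2}$ suffices (Theorem 3.2). No solution of the continuous dual problem is needed.
- If $\{k=0\}$ contains no arc in $\Omega$, the resonant surfaces are exactly the functions of $\sin\pi x_1\sin\pi x_2$ (Proposition 2.3).
- For these functions the first bound fails. If they are $C^{1,1}$, then $n\gg h^{-2}$ is necessary for an explicit set of initial data. For shallow surfaces this set contains the zero initialization (Theorem 3.3).

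For non-resonant surfaces with an $L^2$ optimal flux we also treat the last iterate. A lower bound on that flux gives polynomial dependence on the accuracy (Theorem 3.4).

Several ingredients come from earlier work. Primal-dual flows were studied as PDEs in [1, 6]. Holding and Lestas [10] showed that the limiting motions of finite-dimensional saddle-point dynamics are linear. Reducing the decay of weakly damped waves to a property of eigenfunctions is classical [8]. Our eigenfunction estimate uses the lattice point arguments of Jarník and Zygmund [14, 17], in the spirit of [13].

Section 2 contains the continuous results. Section 3 describes the algorithm, states the theorems and derives the energy estimates. The theorems are proved in Section 4.

## 2. Maximal solution and resonance in the continuous setting

### Notations

Throughout, $k\in C(\overline\Omega)$ is nonnegative and not identically zero, and $a,b>0$ are fixed. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_r$ for the $L^r$ norm. We set $p\wedge q=p_1q_2-p_2q_1$ and
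$$\psi_1(x)=\sin\pi x_1\sin\pi x_2 .$$
Eigenfunctions are those of the Dirichlet Laplacian on $\Omega$. Constants $c,C>0$ may depend on the data, but never on the mesh size, the iteration number or the times $S,T$ below.

### 2.1. The maximal subsolution

The set $\mathcal K=\{v\in H^1_0(\Omega):|\nabla v|\le k\text{ a.e.}\}$ is compact in $C(\overline\Omega)$ and stable under maxima. Its largest element $U$ is the unique maximizer of $\int v$ on $\mathcal K$.

**Lemma 2.1.**

1. $|\nabla U|=k$ almost everywhere.
2. If $U$ has a local minimum at $x_0\in\Omega$, then $k(x_0)=0$.
3. If $U=\ell$ on a Jordan curve in $\Omega$, then $U\ge\ell$ inside the curve.

*Proof.* Suppose that $U$ is differentiable at $x_0$ and $|\nabla U(x_0)|<k(x_0)$. For small $\epsilon$ and then small $r$, replace $U$ in $B(x_0,r)$ by its maximum with
$$U(x_0)+\nabla U(x_0)\cdot(x-x_0)+\epsilon(r/2-|x-x_0|).$$
This produces a larger element of $\mathcal K$, which proves (1). For (2), use $U(x_0)+\epsilon(r-|x-x_0|)$ instead. For (3), replace $U$ by $\max(U,\ell)$ inside the curve. □

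The upper bounds will require the condition
$$U(\{k=0\})\ \text{ is a Lebesgue null subset of }\mathbb R. \tag{S}$$
It holds if $\{k=0\}$ consists of a set of zero length and a background on which $U=0$. By Sard's theorem, it also holds if $U\in C^2(\Omega)$.

### 2.2. Resonant surfaces

**Definition 2.2.** The surface $U$ is *resonant* if $\nabla\psi\wedge\nabla U=0$ a.e. for some eigenfunction $\psi$.

**Proposition 2.3.** *If $U=F(\psi_1)$ for some function $F$, then $U$ is resonant and $\nabla U=k\nabla\psi_1/|\nabla\psi_1|$ a.e. Conversely, if $U$ is resonant and $\{k=0\}\cap\Omega$ contains no arc, then $U=F(\psi_1)$ for some $F$.*

*Proof.* If $U=F(\psi_1)$, then $F$ is locally Lipschitz on $(0,1)$, and it is nondecreasing by Lemma 2.1(3). The first assertion follows from Lemma 2.1(1). For the converse, let $\psi$ be as in Definition 2.2.

*Step 1: $\psi$ has finitely many critical points.* Write $\psi=P(e^{i\pi x_1},e^{i\pi x_2})$ with $P$ a Laurent polynomial. Its exponents $m$ lie on a circle, satisfy $m_1m_2\neq0$, and form a set invariant under sign changes. For any $\ell\in\mathbb C$, the Newton polygon of $P-\ell$ thus has $0$ in its interior, and each edge contains only two exponents. The top-degree part of $P-\ell$ in any direction is therefore a monomial or a binomial, hence square-free in the Laurent ring.

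Suppose that $Q^2$ divides $P-\ell$ and that $Q$ is not a monomial. In some direction the top-degree part of $Q$ is not a monomial, and its square divides that of $P-\ell$. This is impossible. So each curve $\{P=\ell\}\subset(\mathbb C^*)^2$ is reduced and has finitely many singular points. Since $P$ has finitely many critical values, the claim follows.

*Step 2: local monotonicity.* Near a regular point of $\psi$ in $\Omega$, take a coordinate rectangle with $\psi$ as first coordinate. There $U=F(\psi)$ with $F$ Lipschitz. A local minimum of $F$ would force $k$ to vanish on an arc, by Lemma 2.1(2). Hence $F$ is strictly monotone, or strictly increasing and then strictly decreasing.

In the latter case, choose nonzero regular values $\ell_1<\ell_2$ on either side of the peak. The corresponding arcs extend to disjoint Jordan curves $\Gamma_i\subset\{\psi=\ell_i\}$, on each of which $U$ is constant. By Lemma 2.1(3), the interior side of each curve faces the peak. Each curve then lies inside the other, which is absurd. So $F$ is strictly monotone.

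*Step 3.* The sense of monotonicity is locally constant on the set of regular points, which is connected by Step 1. Replacing $\psi$ by $-\psi$ if necessary, we may assume that $U$ increases with $\psi$.

If $\psi$ took negative values, consider a component of $\{\psi<\ell\}$ for a regular value $\ell\in(\min\psi,0)$. Its outer boundary would violate Lemma 2.1(3). Hence $\psi\ge0$, so $\psi$ is a multiple of $\psi_1$. The level sets of $\psi_1$ are connected, so $U=F(\psi_1)$. □

The surfaces $F(\psi_1)$ share an explicit optimal flux. Put $\beta_*=1/(2\pi^2)$.

**Lemma 2.4.** *There is $\Phi_*\in C(\overline\Omega)^2$, vanishing at the corners, with the following properties.*

1. *$-\operatorname{div}\Phi_*=1$, and $|\nabla\Phi_*|\le C/\operatorname{dist}(\cdot,\text{corners})$.*
2. *Away from the corners, $\Phi_*=\mu\nabla\psi_1$ with $\mu\ge\beta_*$.*
3. *$\|\Phi_*-\beta_*\nabla\psi_1\|^2<\|\beta_*\nabla\psi_1\|^2-\dfrac1{5\pi^4}$.*

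*Proof.* Let $s_i=\pi(x_i-\frac12)$, $A_i=\tan(s_i/2)\in[-1,1]$ and $L=2\operatorname{artanh}(A_1A_2)$. Define
$$\Phi_*=-\frac L\pi(\cot s_2,\cot s_1),$$
extended by continuity. Since $\partial_{s_1}L=\sin s_2/(\cos s_1+\cos s_2)$, and symmetrically, we get $\operatorname{div}\Phi_*=-1$.

With $\rho(r)=\operatorname{artanh}(r)/r\ge1$, we have
$$\Phi_*^1=-\frac1\pi A_1(1-A_2^2)\rho(A_1A_2),\qquad \mu=\frac{(1+A_1^2)(1+A_2^2)}{2\pi^2}\rho(A_1A_2).$$
These formulas give the continuity, (2), and the gradient bound, because $|\rho|+|\rho'|\le C/(1-|r|)$.

Next, $(1-A_2^2)\rho(A_1A_2)\le(1-A_2^2)\rho(A_2)\le1-\frac23A_2^2$, by the power series of $\rho$. On $(-\pi/2,\pi/2)$ we have $\int A_i^2\,ds_i=4-\pi$ and $\int A_i^4\,ds_i=\pi-\frac83$. Therefore
$$\|\Phi_*\|^2\le\frac{2(4-\pi)(75\pi-176)}{27\pi^4}<\frac{3.8}{\pi^4}.$$
Finally, $2\beta_*\langle\Phi_*,\nabla\psi_1\rangle=2\beta_*\int\psi_1=4/\pi^4$, which gives (3). □

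### 2.3. An observability inequality

**Lemma 2.5.** *If $U$ is not resonant, then $\|\nabla\psi\wedge\nabla U\|\ge c\|\nabla\psi\|$ for every complex eigenfunction $\psi$, with $c$ independent of the eigenvalue.*

*Proof.* Eigenspaces are finite-dimensional, so only large eigenvalues $\pi^2R^2$ need attention. Write $\psi=\sum_{|m|=R}c_me^{i\pi m\cdot x}$ with $m\in\mathbb Z^2$. Then
$$\|\nabla\psi\|^2=\pi^2R^2\sum|c_m|^2,\qquad \|\nabla\psi\wedge\nabla U\|^2=\pi^2R^2\sum c_m\overline{c_{m'}}H_{mm'},$$
where
$$H_{mm'}=\int_\Omega\Big(\frac mR\wedge\nabla U\Big)\Big(\frac{m'}R\wedge\nabla U\Big)e^{i\pi(m-m')\cdot x}\,dx.$$

For a unit vector $\theta$, the function $g_\theta=(\theta\wedge\nabla U)^2$ is not identically zero, since $0\ne U\in H^1_0$. Compactness in $\theta$ and the Riemann–Lebesgue lemma give
$$\kappa:=\inf_{\theta,\ \ell\in\mathbb Z^2\setminus\{0\}}\Big(\int g_\theta-\Big|\int g_\theta\, e^{i\pi\ell\cdot x}\Big|\Big)>0 .$$

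The Fourier coefficients of $\nabla U\otimes\nabla U$ are square-summable, and a nonzero vector is a difference of two points of a circle in at most two ways. Hence there is $L$, independent of $R$, such that the entries with $|m-m'|>L$ form a matrix of Hilbert–Schmidt norm at most $\kappa/2$.

A nondegenerate lattice triangle with two sides of length at most $L$ has circumradius at most $L^3$. So, for $R>L^3$, each $m$ has at most one neighbour $m'\ne m$ on the circle within distance $L$. For such a pair, $H_{mm}-|H_{mm'}|\ge\kappa-CL/R$, and in all cases $H_{mm}\ge\kappa$. Diagonal dominance gives $H\ge\kappa/4$ for large $R$. □

We use Ingham's inequality [11] in the following form. If real numbers $\omega_j$ are separated by at least $4\pi/S$, then
$$\frac1S\int_0^S\Big|\sum c_je^{i\omega_jt}\Big|^2dt\ge c\sum|c_j|^2,$$
with an absolute constant $c$.

**Proposition 2.6.** *Assume that $U$ is not resonant, and let $S\ge1$. Let $w,\varphi$ be Lipschitz on $[0,S]$ with values in $L^2$, with $w$ bounded in $H^1_0$. Suppose that*
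$$\partial_tw=a(g+\operatorname{div}\varphi),\qquad\partial_t\varphi=b(\nabla w-f),\qquad\varphi(0)=0,$$
*where $g$ is independent of $t$ and $\|g\|+\|\nabla w(0)\|\le K$. Then*
$$\|w(0)\|^2\le C_K\Big(S^{-2}+S\int_0^S\|f\|^2dt+\frac1S\int_0^S\|\varphi\wedge\nabla U\|_1\,dt\Big).$$

*Proof.* Let $\chi$ solve $\partial_t^2\chi=ab\Delta\chi$ with zero boundary values, $\Delta\chi(0)=g$ and $\partial_t\chi(0)=bw(0)$. The pair $(\partial_t\chi/b,\nabla(\chi-\chi(0)))$ solves the system with $f=0$. The energy estimate gives
$$\|\varphi(t)-\nabla(\chi(t)-\chi(0))\|\le C\int_0^S\|f\|\,dt .$$

Expand $\chi=\sum_\omega e^{i\omega t}\chi_\omega$ in eigenfunctions. Here $\omega^2\in\pi^2ab\,\mathbb N$ and $\sum\|\Delta\chi_\omega\|^2\le C$. Let $\chi_\Lambda$ be the part with $|\omega|\le\Lambda:=\pi abS/8$, and put $e^2=\sum_{|\omega|\le\Lambda}\|\nabla\chi_\omega\|^2$. Then
$$\|\nabla(\chi-\chi_\Lambda)(t)\|\le C/S,\qquad\|w(0)\|^2\le C(e^2+S^{-2}).$$

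Set $y(t)=\nabla(\chi_\Lambda(t)-\chi_\Lambda(0))\wedge\nabla U$. Its frequencies, including zero, are separated by at least $\pi^2ab/(2\Lambda)=4\pi/S$. Ingham's inequality at each $x$ and Lemma 2.5 yield
$$\frac1S\int_0^S\|y\|^2dt\ge ce^2.$$
Moreover, Ladyzhenskaya's inequality gives
$$\|\nabla\chi_\Lambda\|_4^4\le C\|\nabla\chi_\Lambda\|^2\|\chi_\Lambda\|_{H^2}^2,$$
so $\|y(t)\|_4^4\le Ce^2$.

Write $y=y_1+y_2$ with $y_1=\varphi\wedge\nabla U$. Then $\|y_2(t)\|\le C(S^{-1}+\int_0^S\|f\|)$. For any $r>0$ we have, pointwise,
$$y^2\le4y_2^2+2r|y_1|+y^4/r^2 .$$
Indeed, if $|y|\le r$ and $|y|>2|y_2|$, then $|y|\le2|y_1|$. Integrate this inequality, and choose $r$ large enough, independently of $S$, to absorb the last term into $ce^2$. The result follows. □

## 3. Discretization

### 3.1. The grid and the operators

Let $h=1/N$ with $N\in\mathbb N$. Let $X_h$ be the space of functions on $h\mathbb Z^2\cap\overline\Omega$ that vanish on $\partial\Omega$. Let $Y_h$ be the space of $\mathbb R^2$-valued functions on $h\mathbb Z^2\cap[0,1)^2$. Grid functions are identified with functions constant on the cells $x+[0,h)^2$. The nodal values of $k$, $U$, $\psi_1$ are denoted by $k_h$, $U_h$, $\psi_h$. In $X_h$, the symbol $1$ denotes the function equal to one at interior nodes.

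As in [5], $\nabla_h:X_h\to Y_h$ is the forward difference gradient and $\operatorname{div}_h=-\nabla_h^*$, so $\|\nabla_h\|^2\le8/h^2$. We use the discrete Poincaré inequality and the discrete Rellich theorem: if $\|\nabla_hv_h\|\le C$, then along a subsequence $v_h\to v\in H^1_0$ in $L^2$ and $\nabla_hv_h\rightharpoonup\nabla v$.

**Lemma 3.1.** *Under (S), there are $v_h\in X_h$ such that $q_h:=\nabla_hv_h$ satisfies $|q_h|\le k_h$, and $v_h\to U$, $q_h\to\nabla U$ in $L^2$.*

*Proof.* Cover the compact null set $U(\{k=0\})\cup\{0\}$ by an open set $O$ of measure less than $\epsilon$. Put $g(r)=|[0,r]\setminus O|$. Then $g(U)\in\mathcal K$ is within $\epsilon$ of $U$, and its gradient is compactly supported in $\Omega\cap\{k>0\}$.

A fine mollification $v$ of $(1-\epsilon)g(U)$ has the same support property and satisfies $|\nabla v|\le(1-\epsilon/2)k$. Its nodal values therefore satisfy the discrete constraint for small $h$. A diagonal choice gives $v_h\to U$ and $q_h\rightharpoonup\nabla U$. The latter convergence is strong, because $\|q_h\|\le\|k_h\|\to\|\nabla U\|$. □

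### 3.2. The algorithm and the main results

Take steps $\tau=ah$ and $\eta=bh$ with $8ab<1$, so that $\tau\eta\|\nabla_h\|^2<1$. Starting from $u^0$, $\phi^0$ and $\bar u^0=u^0$, Algorithm 1 of [5] with $\theta=1$ reads
$$\begin{aligned}
p^n&=\operatorname{Proj}_{B(0,k_h)}\big(\phi^{n-1}/\eta+\nabla_h\bar u^{n-1}\big),&\quad \phi^n&=\phi^{n-1}+\eta(\nabla_h\bar u^{n-1}-p^n),\\
u^n&=u^{n-1}+\tau(1+\operatorname{div}_h\phi^n),&\quad \bar u^n&=2u^n-u^{n-1}.
\end{aligned}$$
The iterates depend on $h$. We always assume that the initial data satisfy
$$\|\nabla_hu^0\|+\|\phi^0\|+\|\operatorname{div}_h\phi^0\|\le C .$$
The mean squared error is
$$E_h(n)=\frac1n\sum_{j=1}^n\|u^j-U\|^2 .$$
Oscillations cannot cancel in this quantity. If it is small, all but a small fraction of the iterates are accurate.

**Theorem 3.2.** *Assume (S) and let $h\to0$.*

1. *If $U$ is not resonant and $hn_h\to\infty$, then $E_h(n_h)\to0$.*
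2. *For any $U$, if $h^2n_h\to\infty$, then $E_h(n_h)\to0$.*

**Theorem 3.3.** *Let $U=F(\psi_1)$. Suppose that $\phi^0=0$ and that $u^0$ converges in $L^2$ to a function $u_*$ with*
$$0<\|u_*-U\|^2\le\frac a{5\pi^4b}.$$
*Then there are $c>0$ and $T_h\to\infty$ such that, for all small $h$ and all $n\ge1$,*
$$E_h(n)\ge c\min\Big\{1,\frac{T_h}{nh}\Big\}.$$
*If $U\in C^{1,1}(\overline\Omega)$, one may take $T_h=1/h$.*

One can always take $u^0=(1-\epsilon)U_h$ with $\epsilon$ small. The zero initialization is allowed when $U$ is shallow.

For example, let $k=\kappa|\nabla\psi_1|$. Then $U=\kappa\psi_1$, since every $v\in\mathcal K$ satisfies
$$\int v=\int\Phi_*\cdot\nabla v\le\int k|\Phi_*|=\int\kappa\psi_1 .$$
If $0<\kappa\le0.09\sqrt{a/b}$ and the algorithm starts from zero, then $E_h(n_h)\to0$ if and only if $h^2n_h\to\infty$.

For the last iterate we assume that the dual problem of [5] has an $L^2$ solution, that is,
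$$\Phi\in L^2(\Omega)^2,\qquad-\operatorname{div}\Phi=1,\qquad\Phi\cdot\nabla U=k|\Phi|\ \text{ a.e.} \tag{3.1}$$

**Theorem 3.4.** *Assume (S) and (3.1), and suppose that $U$ is not resonant. Then*
$$\lim_{T\to\infty}\ \limsup_{h\to0}\ \|u^{\lceil T/h\rceil}-U\|=0 .$$
*Suppose in addition that $|\{|\Phi|<sk\}|\le Cs^\sigma$ for $0<s\le1$, where $\sigma>0$. Then, with $\gamma=\sigma/(1+\sigma)$ and for $T\ge2$,*
$$\limsup_{h\to0}E_h(\lceil T/h\rceil)\le CT^{-\gamma/2},\qquad\limsup_{h\to0}\|u^{\lceil T/h\rceil}-U\|_1\le CT^{-\gamma/8}.$$

For the pyramid $k\equiv1$, these hypotheses hold with $\sigma=1$. Take $\Phi=d\,\nabla U$, where $d$ is the distance to the diagonals measured in the direction $\nabla U$.

### 3.3. Energy estimates

The properties of the projection give
$$|p^n|\le k_h,\qquad p^n\cdot\phi^n=k_h|\phi^n|. \tag{3.2}$$
For $n\ge2$ we have $\bar u^{n-1}=u^n-\tau\operatorname{div}_h(\phi^n-\phi^{n-1})$. Hence
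$$\frac{u^n-u^{n-1}}{ah}=1+\operatorname{div}_h\phi^n,\qquad M_h\frac{\phi^n-\phi^{n-1}}h=\nabla_hu^n-p^n, \tag{3.3}$$
where $M_h=b^{-1}+ah^2\nabla_h\operatorname{div}_h$. Since $b^{-1}-8a\le M_h\le b^{-1}$, the norm
$$\|(u,\phi)\|_h^2=a^{-1}\|u\|^2+\langle M_h\phi,\phi\rangle$$
is equivalent to the $L^2$ norm, uniformly in $h$.

Put $z^n=(u^n,\phi^n)$. Equations (3.2)–(3.3) say that $z^n=(I+h\mathcal A_h)^{-1}z^{n-1}$ for an operator $\mathcal A_h$ that is maximal monotone in this norm. This is the proximal point interpretation of [9]. In particular, the step is firmly nonexpansive, and
$$n\mapsto\|z^{n+i}-z^n\|_h\quad\text{is nonincreasing for }n\ge1,\text{ for each }i. \tag{3.4}$$

**Lemma 3.5.** *For $n\ge1$,*
$$\|z^n-z^{n-1}\|_h\le Ch,\qquad\|\nabla_hu^n\|+\|\operatorname{div}_h\phi^n\|\le C,$$
*and*
$$\|z^{n+1}-z^n\|_h\le Ch\,(nh^2)^{-1/4}.$$

*Proof.* For the first two steps, the first two bounds follow from the algorithm and $\|\nabla_h\|\le C/h$. For later steps, use (3.4) and then (3.3).

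For the last bound we may assume that $L:=h\sqrt n\ge1$. Let $y=(v,\xi)=(I+L\mathcal A_h)^{-1}0$. Thus
$$v/(aL)=1+\operatorname{div}_h\xi,\qquad M_h\xi/L=\nabla_hv-q,$$
with $|q|\le k_h$ and $q\cdot\xi\ge0$. Testing with $y$ gives
$$\|y\|_h^2/L\le\int v\le C\|\nabla_hv\|\le C(1+\|y\|_h/L),$$
so $\|y\|_h\le C\sqrt L$.

Let $y^j$ be the orbit of $(I+h\mathcal A_h)^{-1}$ starting from $y^1=(1-h/L)y$. Then $y^2=y$, so all increments of this orbit are at most $ChL^{-1/2}$. Firm nonexpansiveness gives
$$\sum_{j\ge1}\|(z^{j+1}-z^j)-(y^{j+1}-y^j)\|_h^2\le\|z^1-y^1\|_h^2\le CL .$$
Hence some $j\le n$ satisfies $\|z^{j+1}-z^j\|_h\le C(L/n)^{1/2}+ChL^{-1/2}\le ChL^{-1/2}$. We conclude by (3.4). □

In particular, the scale $1/h$ in Theorem 3.2(1) cannot be improved when $u^0$ stays away from $U$.

Now assume (S). With $v_h,q_h$ from Lemma 3.1, define
$$w^n=u^n-v_h,\qquad f^n=p^n-q_h,\qquad G^n=\langle\phi^n,f^n\rangle=\int(k_h|\phi^n|-\phi^n\cdot q_h)\ge0 .$$
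Let $\xi\in Y_h$ and $\zeta=(v_h,\xi)$. Testing (3.3) with $z^n-\zeta$ gives, for $n\ge2$,
$$\frac{\|z^n-\zeta\|_h^2-\|z^{n-1}-\zeta\|_h^2}{2h}+G^n-\langle\xi,f^n\rangle\le\langle1+\operatorname{div}_h\xi,w^n\rangle. \tag{3.5}$$
Set
$$D_h(n)=\frac1n\sum_{j=1}^n\big(G^j+\|f^j\|^2\big).$$

**Lemma 3.6.** *Assume (S). Then $D_h(n)\le C$ for $nh\ge1$, and $D_h(n_h)\to0$ whenever $hn_h\to\infty$.*

*Proof.* Let hats denote averages over $2\le j\le n$, and put $T=(n-1)h$. Summing (3.5) with $\xi=0$ gives
$$\frac{\|z^n-\zeta\|_h^2}{2T}+\hat G\le\frac CT+\int(\hat u-v_h). \tag{3.6}$$
This proves the first assertion, and shows that $\|\phi^n\|\le C\sqrt T$ for $T\ge1$.

Let $T\to\infty$. Then $\nabla_h\hat u-\hat p=M_h(\phi^n-\phi^1)/T\to0$. Every cluster point of $\hat u$ therefore belongs to $\mathcal K$, and by (3.6) its integral is at least $\int U$. Thus $\hat u\to U$, $\hat G\to0$ and $\hat p\rightharpoonup\nabla U$. Finally, the average of $\|f^j\|^2$ is at most
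$$2\|k_h\|^2-2\langle\hat p,q_h\rangle\longrightarrow2\|k\|^2-2\|\nabla U\|^2=0,$$
by Lemma 2.1(1). □

## 4. The number of iterations

### 4.1. Upper bounds

**Proposition 4.1.** *Assume (S), and suppose that $U$ is not resonant. For fixed $S\ge1$, as $h\to0$ and uniformly in $n\ge S/h$,*
$$E_h(n)\le C\big(S^{-2}+S^2D_h(2n)+D_h(2n)^{1/2}\big)+o(1).$$

*Proof.* Let $m=\lceil S/h\rceil$. We first claim that, uniformly in $j\ge1$,
$$\|w^j\|^2\le\frac C{S^2}+\frac Cm\sum_{i=j+1}^{j+m}\Big(S^2\|f^i\|^2+\|(\phi^i-\phi^j)\wedge q_h\|_1\Big)+o(1). \tag{4.1}$$
It suffices to check this along a subsequence of an arbitrary sequence $h\to0$, $j=j_h$.

Interpolate $w^{j+i}$ and $\phi^{j+i}-\phi^j$ linearly between the times $t=ih$, and interpolate $f^{j+i}$ by step functions. By Lemma 3.5 and the Rellich and Arzelà–Ascoli theorems, along a subsequence the first interpolant converges to some $w$ in $C([0,S];L^2)$. The second converges weakly in $H^1(0,S;L^2)$ to some $\varphi$, the third converges weakly in $L^2$ to some $f$, and $1+\operatorname{div}_h\phi^j\rightharpoonup g$.

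On smooth compactly supported fields, $M_h\to b^{-1}$. Passing to the limit in (3.3), we see that $(w,\varphi,f,g)$ satisfies the hypotheses of Proposition 2.6, with $K$ independent of $S$. Since $q_h\to\nabla U$ strongly, weak lower semicontinuity of the norms gives (4.1).

Next, $|q_h|\le k_h$ implies
$$|\phi\wedge q_h|^2\le(k_h|\phi|-\phi\cdot q_h)(k_h|\phi|+\phi\cdot q_h).$$
Also, $\langle\phi^i,q_h\rangle=-\langle\operatorname{div}_h\phi^i,v_h\rangle$ is bounded. By the Cauchy–Schwarz inequality,
$$\|\phi^i\wedge q_h\|_1\le\sqrt{G^i(G^i+C)}\le G^i+C\sqrt{G^i}.$$
Insert this in (4.1), average over $1\le j\le n$, and use $m\le n$ and $v_h\to U$. □

*Proof of Theorem 3.2.* For (1), Proposition 4.1 and Lemma 3.6 give $\limsup E_h(n_h)\le CS^{-2}$ for every $S\ge1$.

For (2), equation (3.3) gives $\nabla_hw^j=f^j+M_h(\phi^j-\phi^{j-1})/h$ for $j\ge2$. By Lemma 3.5 and the Poincaré inequality, $\|w^j\|^2\le C\|f^j\|^2+C(jh^2)^{-1/2}$. Hence
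$$E_h(n)\le CD_h(n)+C(nh^2)^{-1/2}+o(1),$$
and Lemma 3.6 applies. □

### 4.2. The last iterate

*Proof of Theorem 3.4.* Let $T\ge2$ and $n=\lceil T/h\rceil$, and put
$$\delta=\delta(T)=\frac1T+\limsup_{h\to0}D_h(2n).$$
By Lemma 3.6 and a diagonal argument, $\delta(T)$ is bounded and tends to zero as $T\to\infty$. Proposition 4.1 with $S=\max(1,\delta^{-1/4})\le T$ gives
$$\limsup_{h\to0}E_h(n)\le C\delta^{1/2}. \tag{4.2}$$

*Step 1: use of the flux.* Smooth fields are dense in $H_{\rm div}(\Omega)$. So there are $\xi_h\in Y_h$ with $\xi_h\to\Phi$ and $1+\operatorname{div}_h\xi_h\to0$ in $L^2$.

Let $\tilde p^j$ be the pointwise projection of $p^j$ onto $B(0,k)$. Then $\|\tilde p^j-p^j\|_\infty\le\|k-k_h\|_\infty\to0$. Uniformly in $j$, we obtain
$$-\langle\xi_h,f^j\rangle=\int\Phi\cdot(\nabla U-\tilde p^j)+o(1)\ge\int_{\{k>0\}}\frac{|\Phi|}{2k}|\nabla U-\tilde p^j|^2+o(1).$$
Summing (3.5) with $\xi=\xi_h$ shows that $\|z^j\|_h\le C$ for $j\le2n$ and $h\le h_0(T)$, with $C$ independent of $T$.

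Under the additional hypothesis, the last integral is at least $\frac s2\|f^j\|^2-Cs^{1+\sigma}+o(1)$. The same sum then gives $\delta\le C/(sT)+Cs^\sigma$. Choosing $s=T^{-1/(1+\sigma)}$ yields $\delta\le CT^{-\gamma}$.

*Step 2: late increments are small.* Recall that $N=1/h$, and put
$$\nu=\max_{1\le i\le N}\|z^{n+i}-z^n\|_h .$$
For $j\ge1$ and $i\le N$, we have
$$M_h(\phi^{j+i}-\phi^j)=h\sum_{l=j+1}^{j+i}(\nabla_hw^l-f^l). \tag{4.3}$$
Test this with $\phi^{j+i}-\phi^j$, whose norm and divergence are bounded by Lemma 3.5. This gives
$$\|z^{j+i}-z^j\|_h^2\le C\Big(\|w^j\|+\|w^{j+i}\|+h\sum_{l=j+1}^{j+N}(\|w^l\|+\|f^l\|)\Big).$$
Average over $1\le j\le n-N$ and use (3.4) and (4.2). We obtain $\limsup\nu\le C\delta^{1/8}$.

*Step 3: small increments imply a small error.* Let $W_h=h\sum_{l=n+1}^{n+N}w^l$, so that $\|W_h-w^n\|\le C\nu$. By (3.5) with $\xi=0$ and the bound of Step 1, we have $\int W_h\ge-C\nu$.

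By (4.3), any cluster point $W\in H^1_0$ of $W_h$ satisfies
$$\nabla W=r+p-\nabla U,\qquad|p|\le k,\qquad\|r\|\le C\delta^{1/8}.$$
Since $\Phi\cdot(p-\nabla U)\le0$, it follows that
$$\int W_+=\int_{\{W>0\}}\Phi\cdot\nabla W\le\|\Phi\|\,\|r\|.$$
Thus $\|W\|_1=2\int W_+-\int W\le C\delta^{1/8}$, and
$$\limsup_{h\to0}\|u^n-U\|_1\le C\delta^{1/8}.$$
This and (4.2) give the stated rates. Convergence in $L^2$ follows from convergence in $L^1$, by the uniform gradient bound and the Rellich theorem. □

### 4.3. The resonant lower bound

*Proof of Theorem 3.3.* We construct an oscillating approximate orbit, and show that the iterates stay closer to it than its amplitude.

*Step 1: an approximate equilibrium.* Let $Q=k\nabla\psi_1/|\nabla\psi_1|$, with $Q=0$ at the centre and at the corners, and let $Q_h$ be its nodal values. By Proposition 2.3, $U$ is $C^1$ with gradient $Q$ away from these five points. Therefore
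$$\epsilon_h:=\|\nabla_hU_h-Q_h\|\to0,$$
and $\epsilon_h\le Ch$ if $U\in C^{1,1}(\overline\Omega)$.

Let $\xi_h^i(x)$ be the mean of $\Phi_*^i$ over the part in $\overline\Omega$ of the segment of length $h$ centred at $x+he_i/2$ and orthogonal to $e_i$. The divergence theorem gives $-\operatorname{div}_h\xi_h=1$. At distance $r\ge2h$ from the corners, $\xi_h$ differs from the nodal values of $\Phi_*$ by at most $Ch/r$, by Lemma 2.4(1). So this difference is $O(h)$ in $L^1$. Since $\xi_h$ is bounded, also $\xi_h\to\Phi_*$ in $L^2$.

*Step 2: a standing wave.* We have $-\operatorname{div}_h\nabla_h\psi_h=\lambda_h\psi_h$ with $\lambda_h\to2\pi^2$. Put $b_h^{-1}=b^{-1}-ah^2\lambda_h$. Starting from $\alpha_1=0$ and $\beta_1=-\beta_*$, define
$$\alpha_n-\alpha_{n-1}=-ah\lambda_h\beta_n,\qquad\beta_n-\beta_{n-1}=b_hh\,\alpha_n .$$
The complex number $Z_n=\|\psi_h\|\big(a^{-1/2}\alpha_n+i(\lambda_h/b_h)^{1/2}\beta_n\big)$ then satisfies
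$$Z_n=\frac{Z_{n-1}}{1-i\omega_hh},\qquad\omega_h=\sqrt{ab_h\lambda_h}\to\pi\sqrt{2ab}. \tag{4.4}$$
In particular $|\beta_n|\le\beta_*$. Moreover, $|Z_1|\to R:=b^{-1/2}\|\beta_*\nabla\psi_1\|$.

The sequence
$$\tilde z^n=(\tilde u^n,\tilde\phi^n)=(U_h+\alpha_n\psi_h,\ \xi_h+\beta_n\nabla_h\psi_h)$$
satisfies (3.3) exactly, with $\nabla_hU_h$ in place of $p^n$.

*Step 3: comparison.* Put $d_n=\|z^n-\tilde z^n\|_h$. Since $z^1-z^0=O(h)$, Lemma 2.4(3) and the hypothesis on $u_*$ give
$$\limsup_{h\to0}d_1^2\le a^{-1}\|u_*-U\|^2+b^{-1}\|\Phi_*-\beta_*\nabla\psi_1\|^2<R^2. \tag{4.5}$$
Subtracting the two systems and testing with $z^n-\tilde z^n$, we get
$$\frac{d_n^2-d_{n-1}^2}{2h}\le\langle\phi^n-\tilde\phi^n,\nabla_hU_h-p^n\rangle .$$

Let $\check\phi^n$ denote the nodal values of $\Phi_*+\beta_n\nabla\psi_1$. By Step 1, $\|\check\phi^n-\tilde\phi^n\|_1\le Ch$. By Lemma 2.4(2) and $|\beta_n|\le\beta_*$, the wave never reverses the flux, so $\check\phi^n\cdot Q_h=k_h|\check\phi^n|$. Together with (3.2), this gives
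$$\langle\phi^n-\check\phi^n,Q_h-p^n\rangle\le0 .$$
Consequently,
$$\frac{d_n^2-d_{n-1}^2}{2h}\le\langle\phi^n-\tilde\phi^n,\nabla_hU_h-Q_h\rangle+\langle\check\phi^n-\tilde\phi^n,Q_h-p^n\rangle\le C(\epsilon_hd_n+h).$$

Set $T_h=c_0/(\epsilon_h+h)$, and let $\bar d$ be the maximum of $d_n$ over $nh\le T_h$. Then $\bar d^2\le d_1^2+Cc_0(\bar d+1)$. On the same range, (4.4) gives $|Z_n|\ge|Z_1|e^{-Cnh^2}\ge|Z_1|e^{-Cc_0}$. By (4.5), we can fix $c_0$ and constants $0<R_1<R_2$ such that, for all small $h$,
$$d_n\le R_1<R_2\le|Z_n|\qquad\text{whenever }nh\le T_h .$$

*Step 4: conclusion.* On this range,
$$a^{-1/2}\|u^n-U_h\|\ge|\operatorname{Re}Z_n|-R_1 .$$
The argument of $Z_n$ increases by $\arctan(\omega_hh)$ at each step. So a fixed fraction of the iterates in every period have error bounded below by a positive constant. This proves $E_h(n)\ge c$ for $C/h\le n\le T_h/h$.

For $n\le C/h$ the same bound holds, because $u_*\ne U$ and the increments are $O(h)$. For $n>T_h/h$, keep only the first $\lfloor T_h/h\rfloor$ terms in the sum defining $E_h(n)$.

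Finally, if $U\in C^{1,1}(\overline\Omega)$, then $T_h\ge c/h$, and this constant can be absorbed into the one in the statement. □

## 5. Conclusions, comments and extensions

When the zero set of $k$ has zero length, Proposition 2.3 and Theorems 3.2 and 3.3 give a complete alternative. The condition $nh\to\infty$ ensures mean-square convergence for all admissible initial data exactly when $U$ is not a function of $\sin\pi x_1\sin\pi x_2$. The friction then removes every vibration in a time independent of the mesh.

For the exceptional $C^{1,1}$ surfaces, the fundamental mode is damped so weakly, at a rate of order $h^2$ per step, that a further factor $1/h$ is lost. Averaging avoids this loss: the proof of Lemma 3.6 shows that, under (S), the averaged iterates converge whenever $nh\to\infty$, even for resonant surfaces.

Some questions remain open. We do not claim that the exponents in Theorem 3.4 are optimal, and we do not know whether its first conclusion holds without (3.1). When $\{k=0\}$ contains arcs, higher eigenfunctions are not excluded from being resonant, and for such surfaces we prove only Theorem 3.2(2). Other domains, oblique light and step sizes not proportional to $h$ are not treated here.
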